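# LEARNING IN PIXEL SPACE COSTS ONLY THE LATENT INFORMATION, AND CAN BE EASIER THAN LEARNING THE LATENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discretization error of a diffusion sampler is controlled by the mutual information $I$ between a latent signal and its noisy observation. Such guarantees presuppose an accurate denoiser. We show that $I$ also controls the cost of obtaining one. Let the training data be any square-integrable signal in $\mathbb R^d$ plus white Gaussian noise of known variance. Given a bound on $I$, we learn from the noisy samples a pixel-space diffusion model with squared Hellinger error $\varepsilon$, in time $\mathrm{poly}(d/\varepsilon)\,e^{O(I/\varepsilon)}$. Nothing is assumed about the support of the signal, and the exponent is optimal in the worst case up to a constant.

We then separate pixel space from latent space. We give a family of laws with short codes for which a pixel-space diffusion model is learnable in polynomial time. Unless NP = RP, no polynomial-time learner reaches even total variation $0.9$ on this family with a latent model that has $d^{1-\gamma}$ code bits, for fixed $\gamma>0$, and a decoder with conditionally independent pixels. The true law is itself such a model.

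## 1 INTRODUCTION

Diffusion models are trained either on pixels or on the code of an autoencoder (Rombach et al., 2022). Aghapour & Bayraktar (2026) compared the two through the Gaussian channel

$$X=V+G,\qquad G\sim\mathcal N(0,I_d),$$

where $V$ is the latent signal and the noise is scaled to unit variance. They bounded the discretization error of the pixel-space sampler in terms of $I=I(V;X)$, and they bounded $I$ by the rate and distortion of any code for $V$. Their step count therefore benefits from a good code without using it. They left the cost of learning the denoiser open, and named it as a possible advantage of latent diffusion.

There is reason to expect such an advantage. Each training sample lies about $\sqrt d$ away from its signal, so storing the samples is useless. Second moments need not reveal the code, and moments of order $I$ have $d^{\,I}$ entries. A bound on $I$ is also only an average, so a constant fraction of the signal may be far more complex than the rest. We ask whether learning can be paid for in information alone, and whether the code must be found along the way.

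**Main message.** For a signal observed in white Gaussian noise, the ambient dimension enters the cost of learning only through a fixed polynomial. The learner need not recover the law of the code, and in general it cannot do so efficiently. Our contributions are as follows.

- **Learning at the cost of the information (Theorems 1 and 2, Corollary 1).** For every square-integrable $V$, and given a bound on $I$, we learn a density and a denoiser from noisy samples in time $\mathrm{poly}(d/\varepsilon)e^{O(I/\varepsilon)}$. The density and the output of the diffusion sampler both have expected squared Hellinger error at most $\varepsilon$.
- **A matching exponent (Proposition 1).** For $I\ge1$, every estimator needs $e^{\Omega(I/\varepsilon)}$ samples in the worst case, whatever its running time.
- **Imperfect codes (Corollary 2).** If some codebook describes all but a fraction $\alpha_0$ of the signal, the error is $2\alpha_0+\varepsilon$. The remainder of the signal is arbitrary, and the factor 2 does not grow with the codebook.
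- **Pixel space can be strictly easier (Theorem 3).** On an explicit family, pixel-space learning takes polynomial time. Learning a latent model with $d^{1-\gamma}$ code bits and conditionally independent pixels is NP-hard under randomized reductions. The learner may choose any efficient prior and any efficient decoder of this kind.

## 2 RELATED WORK

Information and rate–distortion bounds on discretization appear in Reeves & Pfister (2025), Aghapour & Bayraktar (2026) and Wainwright (2026). The worst-case number of score queries is now known to be about $\sqrt d$ (Xun & Price, 2026; arXiv:2612.31494). All these results take the score as given.

For mixtures of $k$ identity-covariance Gaussians, Diakonikolas & Kane (2020) gave a quasi-polynomial density estimator. Diakonikolas & Kane (2024) reached polynomial time when all means lie in one ball of radius $O(\sqrt{\log k})$. Do & Dao (2026) also give polynomial-time density estimation for finite location mixtures, and we claim no priority for that case.

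Closest to our setting are Gatmiry et al. (2024). They learn a diffusion model in quasi-polynomial time when the signal lies in $k$ small balls and satisfies a minimum-weight condition. Their algorithm refines a list of centres as the noise decreases, a design we adopt. Fitting polynomials around a crude list is also the plan of arXiv:2612.38154.

Results for finite mixtures or covered supports do not yield a bound in terms of $I$. An information bound places most of the signal near $e^{O(I/\varepsilon)}$ points, but the uncovered mass $\varepsilon$ can outweigh each of them exponentially. Nor can this mass be treated as adversarial. In that model, locating a light component accurately takes superpolynomial time for statistical-query algorithms (Diakonikolas et al., 2018). We exploit the fact that the uncovered mass has passed through the same channel, as Diakonikolas et al. (2025) do for a single mean.

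Our recursive projection of tensor powers comes from Li & Liu (2022) and Diakonikolas & Kane (2024). Bounding its width by a trace rather than a rank parallels Bakshi et al. (2025). Rounding by random contractions is in the spirit of Barak et al. (2015), and the final fit uses the robustness of likelihood methods on convex models (Baraud & Birgé, 2018). What we add is a reweighting that tames signals of arbitrary size, and a proof that the local polynomial approximation stays nearly nonnegative on the uncovered data.

Separations between proper and improper learning go back to Pitt & Valiant (1988). Tosh & Dasgupta (2018) show that maximum likelihood for spherical mixtures is NP-hard on worst-case point sets. Our hardness result concerns independent samples from a correctly specified model, and it allows a much longer code than the true one. It uses the zero-knowledge tableau of Kilian (1988) and Dwork et al. (1992), and the reduction from noise to probing of Duc et al. (2014).

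## 3 THE LEARNING PROBLEM AND THE SAMPLER

Let $V\sim\mu$ with $\mathbb E\|V\|^2<\infty$, and let $P$ be the law of $X=V+G$, with density $p$. The learner sees independent samples of $X$ only. Any known noise variance reduces to this case by scaling, and a coarser target resolution is reached by adding noise. We measure error by

$$d_H^2(P,Q)=1-\int\sqrt{dP\,dQ},\qquad\text{so that}\qquad \mathrm{TV}\le\sqrt2\,d_H .$$

Running times count real arithmetic, elementary functions and random draws, with eigendecompositions at cubic cost.

**The sampler.** Let $X_t=X+\sqrt t\,G'$ and $M_t(x)=\mathbb E[V\mid X_t=x]$. For a grid $t_0>\dots>t_K=0$, put $\eta_k=1/(1+t_k)$, $a_k=\eta_{k-1}/\eta_k$ and $h=\max_k(1/a_k-1)$. Starting from $\mathcal N(0,I_d/\eta_0)$, the posterior-mean exponential integrator iterates

$$x_k=a_kx_{k-1}+(1-a_k)\widehat M_{t_{k-1}}(x_{k-1})+\sqrt{(1-a_k)/\eta_k}\;G_k. \tag{1}$$

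If $\mathbb E\|V\|^2\le R$, its output law $P_{\rm out}$ satisfies (Aghapour & Bayraktar, 2026, Theorem 1)

$$\mathrm{KL}(P\|P_{\rm out})\le\frac{(1+h)R\eta_0}{2}+hI+\frac12\sum_{k=1}^K(\eta_k-\eta_{k-1})\,\mathbb E\big\|(M-\widehat M)_{t_{k-1}}(X_{t_{k-1}})\big\|^2. \tag{2}$$

Their Theorem 3 gives $I\le I(V;Z)+D/2$ for every code $Z$ from which $V$ can be reconstructed with mean-square error $D$. In particular $I\le\mathcal R_V(1)+\frac12$, where $\mathcal R_V$ is the rate–distortion function.

**Heavy points.** Call $v$ *$\Lambda$-heavy* if the ball of radius $\sqrt\Lambda$ around $v$ has $\mu$-mass at least $e^{-\Lambda}$. Define

$$\alpha(\Lambda)=\mu\{v:\ v\text{ is not }\Lambda\text{-heavy}\},\qquad b=\lceil\Lambda+\log(2d/\varepsilon)\rceil .$$

Throughout, $C$ denotes absolute constants.

## 4 LEARNING GUARANTEES

**Theorem 1** (Density). *There is an algorithm that, given $\Lambda\ge1$ and $\varepsilon\in(0,1)$, uses $(de^\Lambda/\varepsilon)^C$ samples and operations and returns a law $\widehat P$ such that, for every $\mu$,*

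$$\mathbb E\,d_H^2(P,\widehat P)\le2\alpha(\Lambda)+\varepsilon .$$

*Within the same expected time, $\widehat P$ can be sampled and its unnormalized density evaluated.*

**Theorem 2** (Diffusion model). *Suppose a bound $R\ge\mathbb E\|V\|^2$ is also given. The same algorithm provides a randomized denoiser for which the sampler (1), on a randomly shifted geometric grid with*

$$K=O\Big(\frac b\varepsilon\log\frac{2+R}{\varepsilon}\Big)$$

*steps, satisfies $\mathbb E\,d_H^2(P,P_{\rm out})\le2\alpha(\Lambda)+\varepsilon$. Each denoiser call takes expected time $K(de^\Lambda/\varepsilon)^C$.*

**Proof idea.** Adding negatively correlated noise turns one sample into several conditionally independent views of its signal. Products of views estimate tensor powers of the signal, which we compress one factor at a time. Distant signals would dominate these estimates, so each term is divided by a statistic of further views. That statistic has a Lipschitz logarithm, which makes dividing by it comparable to dividing by its conditional mean (Sections A and B).

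The compressed features reveal directions towards heavy points, and repeated steps produce a coarse codebook (Section C). Near each codeword, the covered part of the density is close to a linear function of the features. This function is also nearly nonnegative under *all* of $P$. Uncovered samples can therefore add mass to the fit but cannot cancel any, and a stochastic gradient method loses only their total weight (Section D).

## 5 THE INFORMATION AS THE COST OF LEARNING

**Lemma 1** (Most points are heavy). *For $\Lambda\ge2$, $\alpha(\Lambda)\le10I/\Lambda$.*

**Corollary 1** (Arbitrary signals). *Given $\bar I\ge I$, Theorems 1 and 2 achieve expected squared Hellinger error $\varepsilon$ with training time and sample size*

$$(2d/\varepsilon)^C\exp(C\bar I/\varepsilon).$$

*One may take $\bar I=\mathcal R_V(1)+\frac12$, or $\bar I=H(Z)+D/2$ for any discrete code $Z$ with mean-square error $D$.*

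**Proposition 1** (The exponent is necessary). *Let $\bar I\ge1$ and $\varepsilon\le1/10$. An estimator with $\mathbb E\,d_H^2\le\varepsilon$ for every $\mu$ with $I\le\bar I$ needs more than $\frac12\lfloor e^{\bar I/(40\varepsilon)}\rfloor$ samples. This holds in every dimension, even if the estimator observes $V$.*

The factor $1/\varepsilon$ in the exponent comes from rare signals that carry much information. It disappears when the code has a fixed length.

**Corollary 2** (Imperfect codebooks). *Suppose that, with probability at least $1-\alpha_0$, $V$ lies within distance $\sqrt D$ of one of $k$ unknown points. Given $k$ and $D$, Theorems 1 and 2 achieve error $2\alpha_0+\varepsilon$ with training time $(2dk/\varepsilon)^Ce^{CD}$.*

## 6 PIXEL SPACE VERSUS LATENT SPACE

A *factorized latent model with $B$ bits* consists of two randomized programs. The prior outputs a code $z\in\{0,1\}^B$. On input $z$, the decoder outputs a vector in $\mathbb R^d$ with independent coordinates.

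The prior may be, for example, a latent diffusion model followed by rounding. The decoder may be deterministic, Gaussian with learned pixelwise variances, or any other pixelwise likelihood. A polynomial-time learner must return programs that run in polynomial time.

Consider images made of $J$ independent patches. Each patch has a code in $\{0,1\}^k$, drawn from a common unknown law that is sampled by a program of size and running time at most $d$. The signal of the patch repeats each bit $M$ times, with amplitude $1/(k\sqrt M)$. Thus $d=kJM$. Let $\mathcal P_\gamma$ be the set of resulting laws of $V+G$ with $kJ\le d^\gamma$. The learner knows $k$, $J$ and $M$. Every member of $\mathcal P_\gamma$ is exactly a factorized latent model with at most $d^\gamma$ bits.

**Theorem 3** (Separation). *Fix $\gamma\in(0,1/2)$.*

*(a) For every $P\in\mathcal P_\gamma$, a pixel-space diffusion model with expected total-variation error $\varepsilon$ can be learned and run in expected time $\mathrm{poly}(d/\varepsilon)$.*

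*(b) Suppose that, for every $P\in\mathcal P_\gamma$, a polynomial-time learner returns with probability at least $1/2$ a factorized latent model with at most $d^{1-\gamma}$ bits and total-variation error at most $0.9$. Then 3SAT has a randomized polynomial-time algorithm with one-sided error.*

*(c) The conclusion of (b) also holds if the learner handles only $J=1$, where $I\le\frac12$, and achieves error $d^{-\gamma}$.*

The reduction runs in the learner's model of computation. For a Turing machine that reads samples to polynomially many bits, the conclusion is NP = RP.

**Proof idea.** The code is a randomized proof that a formula is satisfiable. Any few of its symbols reveal nothing about the satisfying assignment. The noise effectively hides all but a few symbols, so training data can be simulated from the formula alone. Validity of the proof, however, is a polynomial condition of degree eight, and it can be tested through the noise by averaging over patches. A factorized decoder with a short code passes this test only if its conditional mean contains a valid proof (Section G).

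**Remark 1** (Scope of the separation).

- *The obstacle is computational.* An exact, small latent model exists, and its decoder is even known.
- *Some limit on the code length is needed.* With enough bits the code can be the image itself, and the latent model becomes a pixel model.
- *Some limit on the decoder is needed.* An unrestricted stochastic decoder could ignore the code and run the pixel model. Decoders with correlated noise are outside the theorem.

## 7 LIMITATIONS AND CONCLUSION

The noise must be white and Gaussian, with known variance. The constants in the exponents are very large, and the learner is a moment method, not a trained neural network. The running time is exponential in the information, which Proposition 1 shows to be unavoidable without further structure. The separation is a worst-case statement, and it relies on the training data being noisy.

Within this model, the information that bounds the number of sampling steps also determines the worst-case cost of learning, up to a polynomial. A pixel-space model can use the existence of a short code even when no efficient learner can build a factorized latent model from one.

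## A PRELIMINARIES

Fix a centre $c\in\mathbb R^d$, an integer degree $\ell\ge\max(1,\log d)$, a scale $\rho$ with $\rho^2\ge4\ell$, and an integer width $m$. Put $y=(V-c)/\rho$, and let $\mathbb E_y$ denote expectation given $y$. Let $\varphi$ be the standard Gaussian density and $\varphi_c=\varphi(\cdot-c)$.

**Convention.** We write $A\lesssim B$ if $A\le e^{C\ell}B$, where $C$ is absolute and, in particular, independent of $m$. Thus $d\lesssim1$.

**Views.** Let $\xi=(\xi_1,\dots,\xi_{4\ell})$ be an independent centred Gaussian vector with covariance $(I_{4\ell}-\rho^{-2}\mathbf 1\mathbf 1^\top)\otimes I_d$. This matrix is positive semidefinite because $\rho^2\ge4\ell$. Given $y$, the vectors

$$(X-c)/\rho+\xi_i,\qquad i\le4\ell,$$

are independent with law $\mathcal N(y,I_d)$. We group them into four blocks $Y,Y',Y'',Y'''$ of $\ell$ views each.

**Features.** Given matrices $U_j$, each with at most $m$ orthonormal rows, set $F_0=1$ and

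$$\Psi_j(y_1,\dots,y_j)=F_{j-1}(y_1,\dots,y_{j-1})\otimes y_j,\qquad F_j=U_j\Psi_j .$$

Then $\Psi_j=W_j(y_1\otimes\dots\otimes y_j)$, where $W_j$ has at most $md$ orthonormal rows. We write $\Psi_j(y)$ when all arguments equal $y$, and $\Psi_j(Y)$ for the first $j$ views of a block. The same convention applies to $F_j$. The part discarded at level $j$ is

$$a_j(u)=(I-U_j^\top U_j)\Psi_j(u)\in\ker U_j .$$

Both $a_j(u)$ and $F_j(u)$ have norm at most $\|u\|^j$.

**Lemma 2** (Telescoping). *For $n\le\ell$,*

$$\prod_{i\le n}\langle u,y_i\rangle=\langle F_n(u),F_n(y_1,\dots,y_n)\rangle+\sum_{j=1}^n\langle a_j(u),\Psi_j(y_1,\dots,y_j)\rangle\prod_{j<i\le n}\langle u,y_i\rangle .$$

*Proof.* Suppressing the arguments $y_i$, we have $\langle F_{j-1}(u),F_{j-1}\rangle\langle u,y_j\rangle=\langle\Psi_j(u),\Psi_j\rangle=\langle F_j(u),F_j\rangle+\langle a_j(u),\Psi_j\rangle$. Induct on $j$. □

**Size statistics.** Define

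$$\widetilde S_j(Y)=W_j\bigotimes_{i\le j}(Y_iY_i^\top+I_d)\,W_j^\top,\qquad S_j(y)=\mathbb E_y\widetilde S_j(Y)=W_j(yy^\top+2I_d)^{\otimes j}W_j^\top .$$

The recursion $\widetilde S_j=(U_{j-1}\widetilde S_{j-1}U_{j-1}^\top)\otimes(Y_jY_j^\top+I_d)$ computes the first matrix in time $\mathrm{poly}(m,d,\ell)$. Put

$$\mathcal Q_j=1+\tfrac1m\operatorname{tr}\big(\widetilde S_j(Y'')\widetilde S_j(Y''')\big),\qquad \kappa_j(y)^2=\mathbb E_y\mathcal Q_j=1+\tfrac1m\|S_j(y)\|_F^2,$$

and let $\mathcal Q=\sum_{j\le\ell}\mathcal Q_j$ and $\kappa^2=\sum_{j\le\ell}\kappa_j^2$. Directly from the definitions,

$$\Psi_j(y)\Psi_j(y)^\top\preceq\mathbb E_y\big[\Psi_j(Y)\Psi_j(Y)^\top\big]\preceq S_j(y),\qquad\|S_j(y)\|_F\le\sqrt m\,\kappa_j(y). \tag{3}$$

If $\|y\|\le2$, then $\|S_j(y)\|_F\le6^j\sqrt{md}$. Hence

$$\kappa(y)\lesssim1\qquad\text{for }\|y\|\le2. \tag{4}$$

**Lemma 3** (Powers). *Let $\mathcal T$ be $\operatorname{tr}\widetilde S_j(Y)$, $\mathcal Q_j$ or $\mathcal Q$. For every $y$ and every $|s|\le3$, $\mathbb E_y\mathcal T^s\lesssim(\mathbb E_y\mathcal T)^s$.*

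*Proof.* For $a\ne0$, the function $x\mapsto\log(\langle a,x\rangle^2+\|a\|^2)$ is 1-Lipschitz. Therefore

$$xx^\top+I_d\preceq e^{\|x-x'\|}(x'x'^\top+I_d).$$

Tensor products and traces of products are monotone in each positive semidefinite argument. Since $\mathcal T$ involves at most $2\ell$ views, $\log\mathcal T$ is a $\sqrt{2\ell}$-Lipschitz function of them. Gaussian concentration gives $\mathbb E_y\mathcal T^s\le\exp(s^2\ell+s\,\mathbb E_y\log\mathcal T)$. By the case $s=1$ and Jensen's inequality, $\mathbb E_y\log\mathcal T$ is within $\ell$ of $\log\mathbb E_y\mathcal T$. □

## B LEARNING THE FEATURES

**Proposition 2.** *With $\mathrm{poly}(e^\ell,m,1/\beta)$ samples and operations, one can find $U_1,\dots,U_\ell$ such that, with probability at least $1-\beta$, for all $j\le\ell$ and $a\in\ker U_j$,*

$$\mathbb E\frac{\langle a,\Psi_j(y)\rangle^2}{\kappa(y)^2}\lesssim\frac{\|a\|^2}{\sqrt m},\qquad\mathbb E\frac{\|S_j(y)a\|^2}{\kappa(y)^2}\lesssim\|a\|^2. \tag{5}$$

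*The expectations are over $V\sim\mu$, and the implied constants do not depend on $\beta$.*

*Proof.* Suppose $U_1,\dots,U_{j-1}$ have been chosen. They determine $\Psi_j$, $\widetilde S_j$ and $\mathcal Q_j$. From a fresh sample, form

$$\widehat A=\mathcal Q_j^{-1}\Big(\sqrt m\,\Psi_j(Y)\Psi_j(Y')^\top+\widetilde S_j(Y)\widetilde S_j(Y')\Big).$$

*Step 1: the mean.* The four blocks are independent given $y$, so

$$A:=\mathbb E\widehat A=\mathbb E\Big[\omega(y)\big(\sqrt m\,\Psi_j(y)\Psi_j(y)^\top+S_j(y)^2\big)\Big],\qquad\omega(y)=\mathbb E_y\mathcal Q_j^{-1}.$$

Jensen's inequality and Lemma 3 give $\kappa_j^{-2}\le\omega\lesssim\kappa_j^{-2}$. Thus $A\succeq0$, and $\operatorname{tr}A\lesssim m$ by (3).

*Step 2: the variance.* We have $\|\Psi_j(Y)\|^2\le\operatorname{tr}\widetilde S_j(Y)$ and $\operatorname{tr}S_j\le\sqrt{md}\,\|S_j\|_F\lesssim m\kappa_j$. By Lemma 3,

$$\mathbb E_y\|\widehat A\|_F^2\lesssim\kappa_j^{-4}\big(m^3\kappa_j^2+m^4\kappa_j^4\big)\lesssim m^4,$$

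uniformly in $y$. By Chebyshev's inequality, the symmetrized average of $e^{C\ell}m^4/\beta$ copies is within 1 of $A$ in operator norm, with probability at least $1-\beta/\ell$.

*Step 3: truncation.* Let the rows of $U_j$ be the top $m$ eigenvectors of this average, or all of them if there are fewer. For $a\in\ker U_j$, Weyl's inequality gives

$$a^\top Aa\le(\operatorname{tr}A/m+2)\|a\|^2\lesssim\|a\|^2.$$

Since $\omega\ge\kappa_j^{-2}\ge\kappa^{-2}$, both bounds follow. □

## C FINDING A COARSE CODEBOOK

**Lemma 4** (Random contraction). *Fix $A\ge1$. Let $f$ be an $\ell$-linear form of Frobenius norm one, and let $e$ be a unit vector with $f(e,\dots,e)^2\ge(2/A^2)^\ell$. For some $j$, the vector*

$$w=f(g_1,\dots,g_{j-1},\,\cdot\,,g_{j+1},\dots,g_\ell),\qquad g_i\overset{\rm iid}\sim\mathcal N(0,I_d),$$

*satisfies $\langle w,e\rangle^2>\|w\|^2/(2A^2)$ with probability at least $e^{-C_A\ell}$, where $C_A$ depends only on $A$.*

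*Proof.* Let $Z_j$ be the mean square of $f$ when its first $j$ Gaussian arguments are shifted by $Ae$:

$$Z_j=\big\langle f,\big((I_d+A^2ee^\top)^{\otimes j}\otimes I_d^{\otimes(\ell-j)}\big)f\big\rangle .$$

Then $Z_0=1$ and $Z_\ell\ge2^\ell$, so $Z_j\ge2Z_{j-1}$ for some $j$.

Form $w$ for this $j$, with its first $j-1$ arguments shifted. We have $Z_{j-1}=\mathbb E\|w\|^2$ and $Z_j-Z_{j-1}=A^2\mathbb E\langle w,e\rangle^2$. Hence the event $\mathcal E$ in the statement satisfies

$$\mathbb E\|w\|^2/(2A^2)\le\mathbb E\big[\|w\|^2\mathbf 1_{\mathcal E}\big].$$

Gaussian hypercontractivity and Minkowski's inequality give $\mathbb E\|w\|^4\le9^\ell(\mathbb E\|w\|^2)^2$. By Cauchy–Schwarz, $\mathbb P_{\rm shift}(\mathcal E)\ge9^{-\ell}/(4A^4)$. A second application of Cauchy–Schwarz removes the shift: $\mathbb P_{\rm shift}(\mathcal E)^2\le e^{A^2\ell}\,\mathbb P(\mathcal E)$. □

**Proposition 3.** *With $e^{O(b)}$ samples and operations, one can find a set $\mathcal C$ of $e^{O(b)}$ points such that, for a known radius $r=O(\sqrt b)$,*

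$$\alpha':=\mu\{v:\operatorname{dist}(v,\mathcal C)>r\}\quad\text{satisfies}\quad\mathbb E\alpha'\le\alpha(\Lambda)+\varepsilon .$$

*Proof.* Take $\ell=b$ and $m=\lceil e^{C_1\ell}\rceil$ with $C_1$ large. We maintain at most $N=e^{O(\ell)}$ centres and a radius $\rho$. For the analysis, fix a heavy point $v$, and let $\mathcal B$ be the ball of radius $\sqrt\Lambda$ around it. The invariant is that some centre lies within $\rho$ of $v$.

Initially the centres are $N$ samples and $\rho=\sqrt\Lambda+\sqrt{2d}$. Each sample establishes the invariant with probability at least $e^{-\Lambda}/2$. While $\rho$ exceeds a large multiple of $\sqrt\ell$, we run the following round.

*Step 1: the features detect $v$.* Apply Proposition 2 at each centre, with scale $\rho$. Let $c$ be a centre within $\rho$ of $v$. Suppose that $\|v-c\|\ge\rho/2$, and put $e=(v-c)/\|v-c\|$. For $V\in\mathcal B$ we have $\langle e,y\rangle\ge1/4$ and $\|y\|\le2$. By (4), (5) and $\mu(\mathcal B)\ge e^{-\ell}$,

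$$\mathbb E\big[\langle a_j(e),\Psi_j(y)\rangle^2\mid V\in\mathcal B\big]\lesssim m^{-1/2}.$$

Apply Lemma 2 with $u=e$, $n=\ell$ and $y_i=y$, and average over $\mathcal B$:

$$4^{-\ell}\le2^\ell\|F_\ell(e)\|+e^{C\ell}m^{-1/4}.$$

For large $C_1$, this gives $\|F_\ell(e)\|\ge16^{-\ell}$. Each coordinate of $F_\ell$ is an $\ell$-linear form of norm one. One of them therefore satisfies the hypothesis of Lemma 4, with an absolute constant $A$.

*Step 2: moving closer.* Put $\vartheta=1/(\sqrt2A)$. Choose a coordinate, a slot, a sign and the Gaussian arguments at random, and compute $w$ by $d$ evaluations of $F_\ell$. With probability $e^{-O(\ell)}$ we have $\langle w,e\rangle>\vartheta\|w\|$. In that case $c'=c+\frac{\vartheta\rho}2\frac w{\|w\|}$ satisfies

$$\|v-c'\|^2\le\rho^2-\tfrac12\vartheta^2\rho^2+\tfrac14\vartheta^2\rho^2 .$$

Generate $e^{O(\ell)}$ such candidates from every centre, and include the old centres. With high probability, some candidate $c^*$ is within $(1-\vartheta^2/8)\rho$ of $v$. If $\|v-c\|<\rho/2$, the old centre $c$ already qualifies.

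*Step 3: pruning.* Draw $N$ fresh samples, and keep the nearest candidate to each. With probability at least $e^{-\Lambda}/2$, a given sample has $V\in\mathcal B$ and

$$|\langle G,c_1-c_2\rangle|\le C\sqrt\ell\,\|c_1-c_2\|\qquad\text{for all candidates }c_1,c_2 .$$

Its nearest candidate $\hat c$ then satisfies

$$\|\hat c-V\|^2-\|c^*-V\|^2\le2\langle G,\hat c-c^*\rangle\le2C\sqrt\ell\,\big(\|\hat c-V\|+\|c^*-V\|\big).$$

Hence $\|\hat c-v\|\le\|c^*-v\|+O(\sqrt\ell)\le(1-\vartheta^2/16)\rho$. We take this as the new radius.

*Step 4: conclusion.* After $O(\ell)$ rounds the radius is $O(\sqrt\ell)$. Since $\varepsilon\ge e^{-\ell}$, we can choose $N$, $1/\beta$ and the number of candidates of size $e^{O(\ell)}$ so that the total failure probability for $v$ is at most $\varepsilon$. The algorithm does not depend on $v$. Integrating over heavy $v$ proves the claim. □

## D PROOF OF THE DENSITY GUARANTEE

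Condition on $\mathcal C$, and let $N=|\mathcal C|$. Let $\mu_c$ be the restriction of $\mu$ to the points within distance $r$ of $\mathcal C$ whose nearest centre is $c$, with ties broken in a fixed order. Put

$$L_c=\frac{\mu_c*\varphi}{\varphi_c},\qquad p_0=\sum_c\varphi_cL_c .$$

Then $p_0\le p$ and $\int p_0=1-\alpha'$. By Minkowski's inequality, $\|L_c\|_{L^s(\varphi_c)}\le\mu_c(\mathbb R^d)\,e^{(s-1)r^2/2}$ for $s\ge1$.

### D.1 A local approximation that is nearly nonnegative

We use new parameters

$$K_0=e^{C_0\ell},\qquad m=\lceil e^{C_1\ell}\rceil,\qquad\ell=C_2b,\qquad\rho^2=4\ell,$$

where the large integers $C_0,C_1,C_2$ are chosen in this order. The number $z_0=3m^{1/\ell}$ is bounded in terms of $C_1$, so we can choose $C_2$ to ensure

$$r/\rho\le1/(64z_0). \tag{6}$$

Apply Proposition 2 at every centre with $\beta=\varepsilon/N$, and condition on success.

For each centre, draw and store independent copies $\xi^{(0)},\dots,\xi^{(m)}$ of $\xi$. For $x\in\mathbb R^d$, let $H_n(x)$ be the average of $F_n(Y)$ over the views formed from $x$ and $\xi^{(1)},\dots,\xi^{(m)}$. Put $H=(H_0,\dots,H_\ell)$. Compute $\mathcal Q$ from $x$ and $\xi^{(0)}$, and define

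$$\chi(x)=\mathbf 1\{\mathcal Q\le K_0,\ \|H(x)\|\le m\},\qquad\Theta_c(x)=\chi(x)H(x).$$

**Proposition 4.** *There is a vector $\theta_c$, with $\|\theta_c\|\le e^{4\ell}\mu_c(\mathbb R^d)$, such that $f_c=\langle\theta_c,\Theta_c\rangle$ satisfies*

$$\mathbb E\|f_c-L_c\|_{L^2(\varphi_c)}\le3e^{-\ell},\qquad\mathbb E\int(f_c)_-\,dP\le2e^{-\ell}.$$

*The expectations are over the stored copies of $\xi$.*

*Proof.* Let $\nu$ be the image of $\mu_c$ under $v\mapsto u=(v-c)/\rho$, so that $\|u\|\le r/\rho$ on its support. Define

$$k_u=\sum_{n=0}^\ell\frac{\rho^{2n}}{n!}\langle F_n(u),H_n\rangle,\qquad E_u=\frac{\varphi_{c+\rho u}}{\varphi_c}\ge0 .$$

Let $\theta_c$ have blocks $\frac{\rho^{2n}}{n!}\int F_n(u)\,d\nu$. It obeys the norm bound, and

$$\langle\theta_c,H\rangle=\int k_u\,d\nu,\qquad L_c=\int E_u\,d\nu .$$

For any $y\in\mathbb R^d$, let $\|\cdot\|_y$ be the $L^2$ norm over $X=c+\rho y+G$ and the stored copies. By (3),

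$$\|k_u\|_y\lesssim m^{1/4}\kappa(y)^{1/2}. \tag{7}$$

Let $\mathcal U_y=\{u:|\langle u,y\rangle|\le1/64\}$ and $T_j(y)=\int\|S_j(y)a_j(u)\|^2d\nu$. Steps 1–3 prove

$$\Big\|\int_{\mathcal U_y}(k_u-E_u)\,d\nu\Big\|_y\le e^{-\ell}+e^{C\ell}\Big(m^{-1/4}\kappa(y)^{1/2}+m^{-1/8}\sum_jT_j(y)^{1/4}\Big). \tag{8}$$

*Step 1: truncating the series.* Consider the entire function

$$w\mapsto\exp\big(w\rho\langle u,X-c\rangle-w^2\rho^2\|u\|^2/2\big),$$

which equals $E_u(X)$ at $w=1$. Distinct $\xi_i$ have covariance $-\rho^{-2}I_d$. By Wick's formula, the Taylor coefficient of order $n\le\ell$ is therefore

$$\frac{\rho^{2n}}{n!}\,\mathbb E\Big[\prod_{i\le n}\langle u,Y_i\rangle\ \Big|\ X\Big].$$

The function has $\|\cdot\|_y$-norm $\exp(\operatorname{Re}(w)\rho^2\langle u,y\rangle+|w|^2\rho^2\|u\|^2/2)$. For $u\in\mathcal U_y$ and $|w|=8$, this is at most $e^{\ell/2+32r^2}\le e^\ell$, by (6). Cauchy's estimate bounds the terms beyond order $\ell$ by $\sum_{n>\ell}8^{-n}e^\ell\le e^{-\ell}$.

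*Step 2: the stored average.* Given $X$, $H_n$ is an average of $m$ independent copies of $F_n(Y)$. By (3), replacing it by $\mathbb E[F_n(Y)\mid X]$ costs at most $e^{C\ell}(\sqrt m\,\kappa/m)^{1/2}$ in norm.

*Step 3: the discarded directions.* By Lemma 2 and conditional Jensen, it remains to bound, for $j\le n\le\ell$,

$$\mathbb E_y\Big(\int_{\mathcal U_y}\langle a_j(u),\Psi_j(Y)\rangle\prod_{j<i\le n}\langle u,Y_i\rangle\,d\nu\Big)^2 .$$

With $S^\circ=\mathbb E_y[\Psi_j(Y)\Psi_j(Y)^\top]$, this equals

$$\iint_{\mathcal U_y^2}a_j(u)^\top S^\circ a_j(u')\,\big(\langle u,u'\rangle+\langle u,y\rangle\langle u',y\rangle\big)^{n-j}\,d\nu\,d\nu .$$

The last factor has modulus at most one. Let $\Sigma=\int a_ja_j^\top d\nu$. By Cauchy–Schwarz and $0\preceq S^\circ\preceq S_j$, the double integral is at most

$$\|\Sigma^{1/2}S^\circ\Sigma^{1/2}\|_F\le\|\Sigma^{1/2}S_j\Sigma^{1/2}\|_F\le\|\Sigma\|_{\rm op}^{1/2}\,T_j(y)^{1/2}.$$

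Since $\mu_c\le\mu$, (4) and (5) give $\|\Sigma\|_{\rm op}\lesssim m^{-1/2}$. This proves (8).

*Step 4: accuracy.* Take $y=0$. Then $\mathcal U_0=\mathbb R^d$, $\kappa(0)\lesssim1$ and $T_j(0)\lesssim1$. For large $C_1$, (8) gives $\|\langle\theta_c,H\rangle-L_c\|_0\le2e^{-\ell}$.

Also $\mathbb E_0\mathcal Q\lesssim1$ and $\mathbb E_0\|H\|^2\le(\ell+1)m$. For large $C_0$ and $C_1$, Markov's inequality gives $\mathbb P_0(\chi=0)\le2e^{-8\ell}$. Therefore

$$\|(1-\chi)L_c\|_0\le e^{3r^2/2}(2e^{-8\ell})^{1/4}\le e^{-\ell},$$

which proves the first claim.

*Step 5: large overlaps are rare.* Fix a unit vector $e$. Put $z=|\langle e,y\rangle|$ and $\delta_j=|\langle a_j(e),\Psi_j(y)\rangle|$. Lemma 2 and (3) give

$$z^\ell\le m^{1/4}\kappa^{1/2}+\sum_{j=1}^\ell\delta_jz^{\ell-j}.$$

If $z\ge3$, $\kappa\le m$ and every $\delta_j\le1$, then $z^\ell\le2m$, so $z<z_0$. Hence

$$\mathbf 1\{z>z_0\}\le\sum_j\delta_j^2+\mathbf 1\{\kappa>m\}.$$

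By (5), $\mathbb E[\kappa^{-2}\mathbf 1\{z>z_0\}]\lesssim m^{-1/2}$. By (6), $u\notin\mathcal U_y$ implies $z>z_0$ for $e=u/\|u\|$. Integrating over $u$ yields

$$\mathbb E\big[\kappa(y)^{-2}\,\nu(\mathcal U_y^c)\big]\lesssim m^{-1/2}. \tag{9}$$

*Step 6: the negative part.* Since $E_u\ge0$,

$$(f_c)_-\le\chi\,\Big|\int_{\mathcal U_y}(k_u-E_u)\,d\nu+\int_{\mathcal U_y^c}k_u\,d\nu\Big| .$$

Lemma 3 gives $\mathbb P_y(\chi=1)\le\min\{1,K_0^3\,\mathbb E_y\mathcal Q^{-3}\}\le\min\{1,e^{C\ell}\kappa^{-6}\}$. Apply Cauchy–Schwarz with (7) and (8), using the bound 1 for the truncation term:

$$\mathbb E_y(f_c)_-\le e^{-\ell}+e^{C\ell}\Big(m^{-1/4}+m^{-1/8}\sum_j(\kappa^{-2}T_j)^{1/4}+m^{1/4}\kappa^{-2}\nu(\mathcal U_y^c)\Big).$$

Now average over $V\sim\mu$. By (5), $\mathbb E[\kappa^{-2}T_j]\lesssim1$. Together with (9), this bounds the average by $e^{-\ell}+e^{C\ell}m^{-1/8}$. Here $C$ does not depend on $C_1$, so the bound is at most $2e^{-\ell}$ for large $C_1$. □

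### D.2 Proof of Theorem 1

Let $q=N^{-1}\sum_c\varphi_c$ and $\Xi=(\varphi_c\Theta_c)_{c\in\mathcal C}$, so that $\|\Xi\|\le Nmq$. For $\|\theta\|\le e^{4\ell}$, define

$$f_\theta=\langle\theta,\Xi\rangle,\qquad g_\theta=\varepsilon q+(f_\theta)_+ .$$

The vector $\theta^*=(\theta_c)_c$ lies in this ball. Write $f^*=f_{\theta^*}=\sum_c\varphi_cf_c$.

*Step 1: the algorithm.* Start from $\theta_1=0$. At step $s$, draw fresh $X\sim P$ and $X'\sim q$, and take a projected ascent step along

$$\nabla_s=\frac{\Xi(X)}{g_{\theta_s}(X)}-\mathbf 1\{f_{\theta_s}(X')>0\}\,\frac{\Xi(X')}{q(X')} .$$

We have $\|\nabla_s\|\le2Nm/\varepsilon$. The regret bound for projected online gradient ascent (Zinkevich, 2003) holds for arbitrary bounded vectors. With its standard step size and $n=e^{O(b)}$ steps, it gives

$$\frac1n\sum_{s\le n}\langle\nabla_s,\theta^*-\theta_s\rangle\le\frac{Ce^{4\ell}Nm}{\varepsilon\sqrt n}\le\varepsilon. \tag{10}$$

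Choose $s$ uniformly, put $g=g_{\theta_s}$, and return the law $\widehat P$ with density proportional to $g$. Since $\varepsilon\le g/q\le e^{O(b)}$, rejection sampling from $q$ draws from $\widehat P$ in expected time $e^{O(b)}$.

*Step 2: the two inner products.* Given the past, the mean of $\langle\nabla_s,\theta_s\rangle$ is

$$\int\frac{pf_{\theta_s}}{g}-\int(f_{\theta_s})_+\le1+\varepsilon-\int g .$$

Since $p\ge p_0$, the mean of $\langle\nabla_s,\theta^*\rangle$ is at least

$$\int\frac{p_0f^*}g-\int\frac{p\,(f^*)_-}g-\int(f^*)_+\ \ge\ \int\frac{p_0^2}g-\int p_0-\mathrm{err},$$

where

$$\mathrm{err}=\int\frac{p_0|f^*-p_0|}{\varepsilon q}+\frac N\varepsilon\sum_c\int(f_c)_-\,dP+\int|f^*-p_0| .$$

Because $\varphi_c\le Nq$,

$$\Big(\int\frac{p_0^2}q\Big)^{1/2}\le\sqrt N\,e^{r^2/2},\qquad\Big(\int\frac{(f^*-p_0)^2}q\Big)^{1/2}\le\sqrt N\sum_c\|f_c-L_c\|_{L^2(\varphi_c)} .$$

Cauchy–Schwarz and Proposition 4 then give $\mathbb E\,\mathrm{err}\le8N^2e^{r^2/2-\ell}/\varepsilon$. This is at most $\varepsilon$ for large $C_2$.

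*Step 3: a $\chi^2$ bound.* Put

$$\mathcal D=\int\frac{(p_0-g)^2}g=\int\frac{p_0^2}g+\int g-2(1-\alpha').$$

Taking expectations in (10) gives

$$\mathbb E\mathcal D\le\alpha'+3\varepsilon. \tag{11}$$

The error bounds below are trivial if $\alpha'=1$. Otherwise let $P_0$ have density $p_0/(1-\alpha')$. By the arithmetic–geometric mean inequality, and then $\mathrm{KL}\le\log(1+\chi^2)$,

$$(1-\alpha')\sqrt{1+\chi^2(P_0\|\widehat P)}\le1-\alpha'+\mathcal D/2,\qquad(1-\alpha')\,\mathrm{KL}(P_0\|\widehat P)\le\mathcal D. \tag{12}$$

*Step 4: conclusion.* For every law $Q$, Jensen's inequality gives $\int\sqrt{dP_0\,dQ}\ge e^{-\mathrm{KL}(P_0\|Q)/2}$. Since $P\ge(1-\alpha')P_0$,

$$d_H^2(P,Q)\le\alpha'+\tfrac12(1-\alpha')\,\mathrm{KL}(P_0\|Q). \tag{13}$$

Combine (11)–(13) with Proposition 3, and add the probability $\varepsilon$ that Proposition 2 fails at some centre. The result is $\mathbb E\,d_H^2(P,\widehat P)\le\frac32\alpha(\Lambda)+4\varepsilon$. Rescaling $\varepsilon$ proves the theorem. □

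## E PROOF OF THE DIFFUSION GUARANTEE

We apply (2) to $P_0$, which is itself the law of a signal plus standard noise. Its signal has second moment at most $R/(1-\alpha')$. It lies within $r$ of $\mathcal C$, so its information is at most $\log N+r^2/2=O(b)$. Let $M^0_t$ be its denoiser, and let $P_{0,t}$ and $\widehat P_t$ be the heat flows of $P_0$ and $\widehat P$.

*Step 1: the denoiser of the learned law.* For $t>0$, put

$$\widehat M_t(x)=x+(1+t)\nabla\log\widehat p_t(x)=x+\frac{1+t}t\,\mathbb E_{\widehat P}[X-x\mid X_t=x].$$

Let $\eta=1/(1+t)$ and $e(\eta)=\mathbb E_{P_{0,t}}\|M_t^0-\widehat M_t\|^2$. Along the heat flow, relative entropy decreases at a rate equal to half the relative Fisher information. With Tweedie's formula, this gives

$$\int_0^1e(\eta)\,d\eta\le2\,\mathrm{KL}(P_0\|\widehat P).$$

*Step 2: the grid.* Let $L=\log((2+R)/\varepsilon)$ and $K=\lceil2bL/\varepsilon\rceil$, so that $\lambda=L/K\le\varepsilon/(2b)$. Draw $U$ uniformly from $[0,1)$. Set $\eta_k=e^{(k-K+U)\lambda}$ for $k<K$, and $\eta_K=1$. Then $h\le2\lambda$, $R\eta_0\le2\varepsilon$, and

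$$\mathbb E_U\sum_k(\eta_k-\eta_{k-1})e(\eta_{k-1})\le\frac{e^\lambda-1}\lambda\int_0^1e(\eta)\,d\eta\le4\,\mathrm{KL}(P_0\|\widehat P).$$

*Step 3: evaluation.* Under $q$, the posterior of $X$ given $X_t=x$ is an explicit Gaussian mixture. Reweighting it by $g/q\in[\varepsilon,e^{O(b)}]$ gives the posterior under $\widehat P$. Rejection sampling therefore draws from the latter in expected time $e^{O(b)}$, at every $x$.

Estimate $\widehat M_t(x)$ from $n$ such draws. The estimate is unbiased. By Cauchy–Schwarz, data processing for $\chi^2$, and $\mathbb E\|G'\|^4\le3d^2$, its variance averaged over $P_{0,t}$ is at most

$$\frac{(1+t)^2}{t}\cdot\frac{\sqrt3\,d}n\sqrt{1+\chi^2(P_0\|\widehat P)}.$$

Moreover $(\eta_k-\eta_{k-1})(1+t_{k-1})^2/t_{k-1}\le1+h$. Take $n=\lceil Kd/\varepsilon\rceil$. By (11) and (12), the added term in (2), multiplied by $1-\alpha'$, has expectation $O(\varepsilon)$.

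*Step 4: conclusion.* Apply (2) conditionally on $U$ and on the random seeds of the denoiser. By (12) and (13), conditionally on $\mathcal C$,

$$\mathbb E\,d_H^2(P,P_{\rm out})\le\alpha'+\mathbb E\mathcal D+O(\varepsilon)\le2\alpha'+O(\varepsilon).$$

Proposition 3 and a rescaling of $\varepsilon$ prove Theorem 2. □

## F PROOFS OF THE INFORMATION BOUNDS

*Proof of Lemma 1.* Let $\jmath(v)=-\log\int e^{-\|v-v'\|^2}\mu(dv')\ge0$. If $v$ is not $\Lambda$-heavy, the integral is at most $2e^{-\Lambda}$, so $\jmath(v)\ge\Lambda/2$.

Let $V'$ be a conditionally independent copy of $V$ given $X$. Then $V'\sim\mu$. The Gibbs variational inequality, applied to the law of $V'$ given $V$, yields

$$\mathbb E\jmath(V)\le I(V;V')+\mathbb E\|V-V'\|^2\le I+2\,\mathbb E\|V-\mathbb E[V\mid X]\|^2 .$$

The last expectation is at most $2I$, by the I–MMSE identity (Guo et al., 2005) and monotonicity of the MMSE. So $\mathbb E\jmath(V)\le5I$, and Markov's inequality concludes. □

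*Proof of Corollaries 1 and 2.* For the first, take $\Lambda=2+40\bar I/\varepsilon$ and accuracy $\varepsilon/2$.

For the second, let $\Lambda\ge4D$. If one of the $k$ balls of radius $\sqrt D$ has mass at least $e^{-\Lambda}$, all its points are heavy. Hence $\alpha(\Lambda)\le\alpha_0+ke^{-\Lambda}$. Take $\Lambda=4D+\log(4k/\varepsilon)$ and accuracy $\varepsilon/2$. □

*Proof of Proposition 1.* Let $k=\lfloor e^{\bar I/(40\varepsilon)}\rfloor$, and draw $\omega$ uniformly from $\{0,1\}^k$. Give the origin mass $1-10\varepsilon$. Give each point $a(2j-\omega_j)$ on the first axis mass $w=10\varepsilon/k$. Then $I\le H(V)\le\log2+\bar I/4\le\bar I$.

With at most $k/2$ samples of $V$, at least $k/2$ of the bits $\omega_j$ remain uniform given the data. Coarsen both laws to the Voronoi cells of the $2k+1$ possible sites, which cannot increase $d_H$. As $a\to\infty$, the cell masses of $P$ converge to the atom masses.

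For an unseen $j$, the square roots of the two masses are $(\sqrt w,0)$ or $(0,\sqrt w)$, with equal probability. This pair contributes at least $w/4$ to the expected $d_H^2$ of any estimate. The total is at least $10\varepsilon/8-o(1)$, which exceeds $\varepsilon$ for large $a$. □

## G PROOF OF THE SEPARATION

For part (a), the signal of each patch has norm at most one, so $\alpha(4)=0$. Apply Theorem 2 to one patch with accuracy $\varepsilon^2/(2J)$, and use the resulting denoiser on every patch. Given the grid, the output is a product law. Since $d_H^2$ is subadditive over products and $\mathrm{TV}\le\sqrt2d_H$, part (a) follows.

For part (b), fix a satisfiable 3-CNF formula of size $n$. Asymptotic notation refers to $n\to\infty$, and new symbols are local to this section.

### G.1 A code that hides a satisfying assignment

Split each bit of a satisfying assignment into $n+1$ uniformly random shares whose XOR is that bit. Any $n$ shares are independent and uniform.

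Whether the shares encode a satisfying assignment is decided by a formula of depth $O(\log n)$. By Barrington (1989), one can construct in polynomial time maps $\sigma_1,\dots,\sigma_L$ with the following properties. Each sends one designated share to an element of the symmetric group $S_5$. Their product is a fixed $\pi\ne\mathrm{id}$ if the formula accepts, and is $\mathrm{id}$ otherwise.

The *tableau* consists of the shares and these group elements:

- row zero, $a_{0,j}=\sigma_j(\text{its share})$;
- for $1\le i\le n+1$, independent uniform elements $r_{i,1},\dots,r_{i,L-1}$, and the row $a_{i,j}=r_{i,j-1}^{-1}a_{i-1,j}r_{i,j}$, where $r_{i,0}=r_{i,L}=\mathrm{id}$;
- the prefix products of the last row, the final one being $\pi$.

Each defining equation involves at most four symbols. The equations force all rows to have the same product. Hence any solution of them yields a satisfying assignment.

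**Lemma 5.** *The joint law of any $n$ symbols of the tableau can be sampled in polynomial time from the formula alone.*

*Proof.* For some $i$, none of the $r_{i,j}$ is among the chosen symbols. Row $i$ is uniform among sequences with product $\pi$, independently of the shares and of the earlier randomizers. All later symbols are functions of this row and of fresh randomizers.

Each earlier symbol depends on the earlier randomizers and on at most one share. The chosen earlier symbols thus involve at most $n$ shares, which are uniform. We may therefore generate the earlier part from uniform shares, draw row $i$ afresh, and continue. □

Encode each symbol $x$ by its indicator vector $(z_{x,a})_a$, of length at most 120. This gives the patch code $z\in\{0,1\}^k$, with $n\le k\le\mathrm{poly}(n)$. On $\mathbb R^k$, define

$$\Phi(z)=\sum_iz_i^2(1-z_i)^2+\sum_x\Big(1-\sum_az_{x,a}\Big)^2+\sum_{\text{equations}}\ \sum_{\text{violating }(a_x)}\ \prod_xz_{x,a_x}^2 .$$

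This polynomial is nonnegative, has degree at most eight, and vanishes on valid codes. Put $c_0=10^{-6}$. If $\Phi(z)<c_0$, the first sum places each coordinate within $0.002$ of $\{0,1\}$. The other two sums then force the rounded vector to be a valid code.

### G.2 Simulating the training data

For an image $x$, let $\bar x\in\mathbb R^{kJ}$ list the sums over the groups of $M$ repeated pixels, divided by $\sqrt M$. On each patch, $\bar X=z/k+\mathcal N(0,I_k)$. The rest of $X$ is independent Gaussian noise.

For one symbol, the at most 120 possible laws $\mathcal N(e_a/k,I)$ are pairwise within $1/k$ in total variation. The minimum of their densities thus has mass at least $1-120/k$. We can generate the observation by drawing from this common part with the corresponding probability, and consulting the symbol only otherwise. Both cases are implemented by rejection sampling.

The set of consulted symbols is independent of the code. It has more than $n$ elements with probability at most $120^n/n!$. By Lemma 5, polynomially many samples of $P$ can be simulated from the formula alone, up to total variation $o(1)$.

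### G.3 Extracting the assignment

*Step 1: a test passed by the data.* Let $\widetilde\Phi$ be the polynomial of degree at most eight with $\mathbb E\widetilde\Phi(v+G)=\Phi(kv)$. It is obtained by replacing monomials with Hermite polynomials, and its coefficients are polynomially bounded in $k$. For an absolute integer $C_3$:

- $\operatorname{Var}\widetilde\Phi(v+G)\le k^{C_3}$ whenever $\|v\|_\infty\le3k$;
- $\widetilde\Phi$ is $k^{C_3}$-Lipschitz on $[-2k,2k]^k$ for the sup norm.

Take $J=k^{C_3+1}$, and let $M$ be a sufficiently large power of $kJ$, depending on $\gamma$. Then $P\in\mathcal P_\gamma$. Write $\bar x^{(i)}$ for the part of $\bar x$ in patch $i$, and put $T=\log d$. Let $\mathcal A$ be the set of images with

$$\|x\|_\infty\le T,\qquad\|\bar x\|_\infty\le k,\qquad\frac1J\sum_{i\le J}\widetilde\Phi(\bar x^{(i)})\le\frac{c_0}3,\qquad p(x)\le e^{2J}\varphi(x).$$

Gaussian tails handle the first two conditions, and Chebyshev's inequality handles the third. For the fourth, use Markov's inequality and $\mathbb E_P[p/\varphi]=\mathbb Ee^{\langle V,V'\rangle}\le e^J$, where $V'$ is an independent copy of $V$. Hence $P(\mathcal A)=1-o(1)$.

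*Step 2: good codes.* Let $Q=\sum_\zeta\varpi(\zeta)Q_\zeta$ be a factorized latent model with $B\le d^{1-\gamma}$ bits and $\mathrm{TV}(P,Q)\le0.9$. Write the restriction of $P\wedge Q$ to $\mathcal A$ as $wQ$, with $0\le w\le\mathbf 1_{\mathcal A}$. Its mass is at least $0.09$.

Call $\zeta$ *good* if $\int w\,dQ_\zeta\ge0.03$ and $\varpi(\zeta)\ge0.03\cdot2^{-B}$. The other codes contribute at most $0.06$ to that mass. Good codes therefore have prior probability at least $0.03$.

Fix a good $\zeta$, and let $Q'$ be $Q_\zeta$ conditioned on the cube $[-T,T]^d$. This is still a product law, and $Q'\ge wQ_\zeta$. In particular $Q'(\mathcal A)\ge0.03$. Put $v=\mathbb E_{Q'}\bar x$.

*Step 3: the decoder must supply the noise.* The measure $wQ_\zeta$ is at most $P/\varpi(\zeta)$ and is carried by $\mathcal A$. Its density is thus at most $e^{O(B+J)}\varphi$, and its mass is at least $0.03$. It follows that $1-d_H^2(Q',\varphi)\ge e^{-O(B+J)}$. Affinities multiply over coordinates, so

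$$\sum_{i\le d}d_H^2\big(Q'_i,\mathcal N(0,1)\big)=O(B+J).$$

Comparing $Q'_i$ with a Gaussian clipped to $[-T,T]$ gives

$$|\operatorname{Var}Q'_i-1|\le CT^2d_H\big(Q'_i,\mathcal N(0,1)\big)+C/d .$$

By Cauchy–Schwarz, each coordinate of $\bar x$ has variance $1+O(T^2\sqrt{(B+J)/M})$ under $Q'$.

Each such coordinate, once centred, is a sum of independent terms $\xi_i$ bounded by $2T/\sqrt M$. The Wasserstein Berry–Esseen theorem states that a centred independent sum of variance $s^2$ is within $C\sum_i\mathbb E|\xi_i|^3/s^2$ of $\mathcal N(0,s^2)$ in $W_1$ (Chen et al., 2011). Here that bound is $O(T/\sqrt M)$. The coordinates of $\bar x$ are independent, so there is a coupling with a standard Gaussian $G$ such that

$$\mathbb E\|\bar x-(v+G)\|_1\le C\,kJ\,T^2\sqrt{(B+J)/M}\le C(kJ)^{3/2}T^2d^{-\gamma/2}.$$

By the choice of $M$, this is $o(k^{-C_3})$.

*Step 4: the mean contains a valid code.* Since $Q'(\mathcal A)\ge0.03$, with probability at least $0.03-o(1)$ we have

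$$\|v+G\|_\infty\le2k\qquad\text{and}\qquad\frac1J\sum_i\widetilde\Phi(v^{(i)}+G^{(i)})\le\frac{c_0}2 .$$

The first inequality forces $\|v\|_\infty\le3k$. The average in the second then has variance at most $1/k$. Its mean $J^{-1}\sum_i\Phi(kv^{(i)})$ is therefore below $c_0$. For some patch $i$, rounding $kv^{(i)}$ gives a valid code.

*Step 5: the reduction.* Given any formula, run the learner on the simulated samples with a polynomial time limit, and draw $\zeta$ from the returned prior. Run the decoder polynomially many times, discard outputs outside the cube, and average $\bar x$. For good $\zeta$, this estimates $v$ to within $1/(10k)$ in every coordinate, with probability $1-o(1)$. Round $k$ times the estimate in each patch, and check the resulting assignments.

For a satisfiable formula, this succeeds with probability at least $0.015-o(1)$, which repetition amplifies. For an unsatisfiable formula it never succeeds. This proves (b).

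For (c), use the construction above with $\gamma/2$ in place of $\gamma$, and apply the learner to a single patch, of dimension $d_1=kM$. Take $J$ independent copies of its output. They form a factorized latent model with $Jd_1^{1-\gamma}$ bits and error at most $Jd_1^{-\gamma}$. For large $M$, these are at most $d^{1-\gamma/2}$ and $0.9$, so the reduction in (b) applies. □
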